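# The Value of Delayed Information Sharing in Low-Rank Observable Teams

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the value of shared information depends on its age in teams with rank-$d$ latent dynamics in which every member has a $\gamma$-observable sensor. Each member's filter then forgets exponentially fast, which suggests that information shared with delay $n$ is worth exponentially little. We show that this is false and determine the correct order. For an uncontrolled state and noisy sensors, the largest possible gain per step of $n$-step delayed sharing over no sharing is $n^{-\Theta(1/d)}$. The upper bound, $n^{-1/(d-1)}$ up to logarithms, requires no mixing and does not depend on the number of states. If the transition kernel may vary with time and $d\ge72$, the largest gain is $1/\log n$ up to powers of $\log\log n$. If the sensors may have noiseless components, or if the state is controlled, the gain need not decay at all.

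## I. Introduction

Members of a team often receive each other's data only after a delay. This situation has been studied since the beginnings of team theory [2] and decentralized control [3]. The structure of optimal policies under delayed sharing is known [4], and a shorter delay never lowers the optimal value [5]. In quadratic teams, the value of delayed readings has been tied to how well they predict the present state [2], [6].

Under observability, old data add almost nothing to such predictions. Golowich, Moitra and Rohatgi [7] proved that a $\gamma$-observable filter forgets its initialization exponentially fast, without any mixing assumption. Guo et al. [8] obtained a version for transitions of rank $d$. Liu and Zhang [9] used filter stability to compress the common information of several agents. For team optimality with an uncontrolled state and a general delay, they assume that the reward is additive across agents.

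Ren, Parisini and Malikopoulos [1] recently considered teams with rank-$d$ dynamics and $n$-step delayed sharing in which *each member's own sensor* is observable. Their experiments show the return falling as the delay grows. This model raises a question that, to our knowledge, has not been asked: if every member can track the state alone, what is $n$-step-old shared information still worth?

There are qualitative reasons to expect that it is worth something. Almost common knowledge can differ sharply from common knowledge [10], individual learning need not imply common learning [11], and signals that change no beliefs can help players with common interests [12]. These results give no rate in $n$.

In this paper, we determine the worst-case rate. Our contributions are the following.

- For an uncontrolled state and noisy sensors, we construct a policy without sharing that loses at most $n^{-1/(d-1)}$ per step, up to logarithms, against the optimal policy with delay $n$. We also show that an exponent of order $1/d$ is necessary (Theorem 1). Thus the delay after which sharing is always worth less than $\epsilon$ is $(1/\epsilon)^{\Theta(d)}$, whereas a filter forgets in $O(\log(1/\epsilon))$ steps.
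- For time-varying kernels, we show that the rate is $1/\log n$ up to powers of $\log\log n$ (Theorem 2).
- We show that neither additional assumption can be removed (Theorem 3).

Section II formulates the problem and Section III constructs the policy. Section IV analyzes it and states the main results. Section V gives the examples that prove the lower bounds, and Section VI concludes. The remaining proofs are in the Appendix.

## II. Preliminaries

### A. Notation

All state, action and observation sets are finite. Measures are row vectors, and inequalities between measures are pointwise. We write $\mu(f)=\sum_s\mu(s)f(s)$. The symbols $c,C$ denote positive constants that depend only on the parameters $d,\gamma,\eta,N$ introduced below, and they may change from line to line.

### B. Problem Formulation

A team of $N\ge2$ members acts for $H$ steps in a known model with an arbitrary initial distribution. At step $h$, member $i$ observes $o_h^i\sim O^i(\cdot\mid s_h)$ and chooses $a^i_h$. The observations are conditionally independent given the state, with joint kernel $O$. The team receives $r_h(s_h,o_h,a_h)\in[0,1]$, and $s_{h+1}\sim P(\cdot\mid s_h,a_h)$. This includes the rewards $r_h(o_h)$ used in [1].

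Under *$n$-step delayed sharing*, member $i$ knows its own history and the common information $(o_{1:h-n},a_{1:h-n})$. Let $V_n$ be the optimal expected total reward, and let $V_\infty$ be the optimum when nothing is shared. Deterministic policies attain both. We call $(V_n-V_\infty)/H$ the *gain from sharing*.

### C. Low-Rank Observable Teams

The first assumption describes the class considered in [1].

**Assumption 1.** The matrix $P(s'\mid s,a)$, with rows indexed by $(s,a)$, has rank at most $d$. Every sensor is $\gamma$-observable, that is, $\|O^ib-O^ib'\|_1\ge\gamma\|b-b'\|_1$ for all distributions $b,b'$ on the states.

**Assumption 2 (uncontrolled state).** $P$ does not depend on the action.

**Assumption 3 (noisy sensors).** There are $\eta>0$ and a distribution $\nu$ such that $O(\cdot\mid s)\ge\eta\nu$ for all $s$.

Assumption 3 holds, for example, if the sensors have full support or occasionally return a blank.

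Fix $\gamma,\eta,N$. Let $\Delta_d(n)$ be the supremum of the gain over all horizons and all teams satisfying Assumptions 1–3, with no restriction on the numbers of states, actions and observations. Define $\Delta^{\rm tv}_d(n)$ in the same way, but allow a different kernel $P_h$ of rank at most $d$ at each step.

## III. Policy Design

Under Assumption 2, actions affect neither the state nor the observations, so each step can be optimized separately. Sharing has no effect at steps $h\le n$. Fix $h>n$ and shift time so that the decision is made at time $n$ and the common information ends at time $0$. Let $U$ be the best expected reward of this decision without sharing. We build a policy without sharing in three steps.

*Step 1: Local rules.* For $0\le t<n$, a *$t$-rule* $f$ prescribes $a^i=f^i(o^i_{t+1:n})$ for each member. Let $\alpha_f(s)$ be its expected reward given $s_t=s$. Define
$$v_t(s)=\max_f\alpha_f(s),\qquad u_t=\mathbb E\,v_t(s_t),\qquad \Gamma_t(\mu)=\min_f\mu(v_t-\alpha_f),$$
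where $f$ ranges over $t$-rules and $\mu$ is a nonnegative measure. Thus $\Gamma_t(\mu)$ is the loss from using one rule for all states weighted by $\mu$. It is monotone and positively homogeneous in $\mu$, and is at most the mass of $\mu$.

Given $s_0$ and the common information, a delayed sharing policy is a $0$-rule. Its expected reward is therefore at most $u_0$, and it suffices to bound $u_0-U$. Revealing an old state to obtain a one-sided bound follows Birch [13].

*Step 2: Agreement on a label.* Choose a time $t_0\ge0$, an integer $J\ge2$, and a random variable $Z$ with values in $\{1,\dots,M\}$ such that $Z,s_{t_0},s_{t_0+1},\dots$ is a Markov chain. Let $q_t(s)$ be the law of $Z$ given $s_t=s$, chosen arbitrarily at null states. For a time $t\in[t_0,t_0+J)$ and a threshold $\theta\in[\frac1{2M},\frac1M]$, define
$$\ell(s)=\min\{z:q_t(s)_z\ge\theta\}.$$
Member $i$ forms an estimate $\ell^i$ of $\ell(s_t)$ from its own observations. Lemma 6 specifies $t$, $\theta$ and the estimates.

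*Step 3: Decentralized execution.* For each $z$, choose a time $t_z\in[t_0+J,n)$ and put
$$\mu_z=\Pr(Z=z,\ s_{t_z}=\cdot\,).$$
Let $f_z$ be a $t_z$-rule attaining $\Gamma_{t_z}(\mu_z)$. Member $i$ plays its component of $f_{\ell^i}$.

## IV. Convergence Analysis

### A. Technical Lemmas

We begin with tools that are known or follow from standard arguments. The *maximal correlation* of $(Y,Y')$ is the supremum of $\mathbb E[F(Y)G(Y')]$ over centered $F,G$ of unit variance.

**Lemma 1** (Witsenhausen [14]). If the pairs $(Y_j,Y_j')$ are independent, the maximal correlation of $(Y_j)_j$ and $(Y'_j)_j$ is the largest maximal correlation of a single pair.

**Lemma 2.** If $O^i$ is $\gamma$-observable and $f$ maps states to $[0,1]$, there is a function $g$ with $\mathbb E[g(o^i)\mid s]=f(s)$ for all $s$ and $\max g-\min g\le1/\gamma$.

*Proof.* For signed measures $x$ of total mass zero, $|x(f)|\le\|x\|_1/2\le\|O^ix\|_1/(2\gamma)$. By the Hahn–Banach theorem, the functional $O^ix\mapsto x(f)$ is represented by some $g$ with $\|g\|_\infty\le1/(2\gamma)$. Then $\mathbb E[g\mid s]-f(s)$ is constant in $s$, and we subtract this constant. ∎

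Put $m=(4d)^d$ and $D=m!$.

**Lemma 3.** Let $P$ be a stochastic matrix of rank at most $d$. The states can be partitioned into at most $m$ *cells* $A$, each with a distribution $\mu_A$ such that $P(\cdot\mid s)\ge\mu_A/2$ for all $s\in A$.

*Proof.* Choose rows $P(\cdot\mid s^j)$ forming a basis of the row space of maximal volume. By Cramer's rule, every row has coordinates in $[-1,1]$ in this basis. Partition the coordinates into cubes of side $1/(2d)$. If $s,s'$ lie in one cube, then
$$P(\cdot\mid s)\ge P(\cdot\mid s')-\tfrac1{2d}\textstyle\sum_jP(\cdot\mid s^j).$$
Hence the pointwise minimum of the rows in a cube has mass at least $1/2$. ∎

We use the splitting construction of [15]. At each time $t$, toss a fresh fair coin $\xi_t$. If $s_t\in A$, draw $s_{t+1}$ from $\mu_A$ when $\xi_t=1$, and from $2P(\cdot\mid s_t)-\mu_A$ otherwise. This does not change the law of the states. For time-varying kernels, the cells depend on $t$.

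For a fixed $P$, choose for each cell $A$ a cell $\sigma(A)$ with $\mu_A(\sigma(A))\ge1/m$. Call $A$ *cyclic* if it lies on a cycle of $\sigma$. A *renewal* occurs at time $t$ if $\xi_t=1$ and $s_t$ lies in a cyclic cell. Part (b) below rests on Cayley–Hamilton extrapolation, which was used for low-rank dynamics in [16].

**Lemma 4.** (a) From any state, a renewal occurs within $m+1$ steps with probability at least $(2m)^{-m-1}$.

(b) If $A$ is cyclic and $j\ge d$, then $\mu_AP^{jD}\le Cj^{d-1}\mu_AP^{dD}$.

*Proof.* With at least the stated probability, $m+1$ consecutive coins equal $1$ and the cells follow $\sigma$ for $m$ steps. Since $\sigma^m(A)$ is always cyclic, (a) follows.

For (b), let $\bar P=P^D$. Since $\bar P$ has rank at most $d$, we have $\bar P\chi(\bar P)=0$ for a polynomial $\chi(x)=\prod_{l=1}^d(x-\lambda_l)$ with $|\lambda_l|\le1$. By Newton's interpolation formula, the remainder of $x^{j-1}$ modulo $\chi$ is $\sum_{i=0}^{d-1}e_i\prod_{l\le i}(x-\lambda_l)$. Here $e_i$ is the sum of the $\binom{j-1}{i}$ monomials of degree $j-1-i$ in $\lambda_1,\dots,\lambda_{i+1}$. Therefore
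$$\bar P^j=\sum_{i=1}^dc_i\bar P^i,\qquad\sum_i|c_i|\le2^dj^{d-1}.$$
Next, $\mu_AP\ge\mu_{\sigma(A)}/(2m)$ for every cell, and $\sigma^D(A)=A$ for a cyclic one. Hence $\mu_A\le(2m)^D\mu_A\bar P$, and so $\mu_A\bar P^i\le C\mu_A\bar P^d$ for $i\le d$. ∎

### B. Main Results

Lemmas 5–7 hold under Assumptions 1–3, also for time-varying kernels. The first shows that noise converts the loss $\Gamma$ into an increment of the bounded sequence $u_t$.

**Lemma 5.** The process $v_t(s_t)$ is a submartingale. For $0\le t<t+k<n$ and every cell $A$,
$$\Gamma_{t+k}\big(\Pr(s_t\in A,\ \xi_t=1,\ s_{t+k}=\cdot\,)\big)\le\eta^{-k}(u_{t+k}-u_t).\tag{1}$$

*Proof.* Fix $s$, and let $\mu^s$ be the law of $s_{t+k}$ given $s_t=s$. Take a $t$-rule that is optimal for $s$. Fixing the joint observations $y=o_{t+1:t+k}$ turns it into a $(t+k)$-rule $f_y$. By Assumption 3,
$$\Pr(y,\ s_{t+k}=s'\mid s_t=s)\ge\eta^k\nu^{\otimes k}(y)\mu^s(s').$$
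Since $v_{t+k}\ge\alpha_{f_y}$, we obtain
$$\mu^s(v_{t+k})-v_t(s)=\sum_{y,s'}\Pr(y,s'\mid s)\,(v_{t+k}-\alpha_{f_y})(s')\ge\eta^k\Gamma_{t+k}(\mu^s)\ge0.$$
For $s\in A$, the measure $\mu^s$ dominates $\Pr(\xi_t=1,s_{t+k}=\cdot\mid s_t=s)$, which is the same for all $s\in A$. Averaging over $s_t$ gives (1). ∎

The next lemma shows that the members can agree on the label with error of order $1/J$, up to a logarithm. Low rank is what keeps the posterior away from the threshold.

**Lemma 6.** In Step 2, one can choose $t$, $\theta$ and estimates $\ell^i$ depending only on $o^i_{t_0:t_0+J}$ so that
$$\Pr\big(\ell^i\ne\ell(s_t)\text{ for some }i\big)\le CM^8\log(MJ)/J.$$

*Proof.* Let $\varepsilon=1/(40dM^2)$ and $B=\lceil\log(2NMJ)/(2\gamma^2\varepsilon^2)\rceil$. We may assume $B\le J$, since otherwise the bound is trivial.

The vectors $X_t=q_t(s_t)$ form a reverse martingale for $t\ge t_0$. Hence
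$$\mathbb E\|X_t-X_{t+B}\|_2^2=\mathbb E\|X_t\|_2^2-\mathbb E\|X_{t+B}\|_2^2.$$
These quantities sum to at most $1$ over $\lfloor J/B\rfloor$ consecutive windows. Choose $t\le t_0+J-B$ for which the quantity is at most $2B/J$. By Doob's inequality, outside an event of probability $\delta=8B/(J\varepsilon^2)$,
$$\|X_{t'}-X_t\|_\infty\le\varepsilon\quad\text{for all }t'\in[t,t+B].\tag{2}$$

Call $s$ *steady* if, given $s_t=s$, the event $\|X_{t+1}-X_t\|_\infty\le\varepsilon$ has probability greater than $1/2$. Then $s_t$ is steady with probability at least $1-2\delta$.

Suppose that $s^1,\dots,s^{d+1}$ are steady and that the vectors $q_t(s^j)$ are pairwise more than $2\varepsilon$ apart. The sets
$$E_j=\{s':\|q_{t+1}(s')-q_t(s^j)\|_\infty\le\varepsilon\}$$
are disjoint, so the matrix $[P(E_j\mid s^i)]_{i,j}$ is strictly diagonally dominant. It then has rank $d+1$, which is impossible.

Thus the vectors $q_t(s)$ of all steady states lie within $2\varepsilon$ of at most $d$ centers. Since $8\varepsilon dM<1/(2M)$, we can choose $\theta\in[\frac1{2M},\frac1M]$ more than $4\varepsilon$ away from every coordinate of every center. For steady $s$, every coordinate of $q_t(s)$ is then more than $2\varepsilon$ away from $\theta$.

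By Lemma 2, member $i$ can form an unbiased estimate of each coordinate of $X_{t'}$ from $o^i_{t'}$. It averages these over $t\le t'<t+B$ and lets $\ell^i$ be the first coordinate whose average is at least $\theta$, or $1$ if there is none. Condition on the states and apply Hoeffding's inequality. With probability at least $1-1/J$, all $NM$ averages are within $\varepsilon$ of their conditional means. If also (2) holds and $s_t$ is steady, then $\ell^i=\ell(s_t)$ for all $i$. The total failure probability is at most $3\delta+1/J$. ∎

**Lemma 7.** For all choices made in Section III,
$$u_{t_0}-U\le CM^8\frac{\log(MJ)}J+2M\sum_z\Gamma_{t_z}(\mu_z).\tag{3}$$

*Proof.* By Lemma 6, at the cost of the first term we may suppose that every member uses $\ell=\ell(s_t)$. By Lemma 5, $\mathbb E\,v_{t_\ell}(s_{t_\ell})\ge u_t\ge u_{t_0}$. Since $q_t(s)_z\ge1/(2M)$ whenever $\ell(s)=z$, the Markov property gives $\Pr(\ell=z,s_{t_z}=\cdot)\le2M\mu_z$. The expected reward therefore falls short of $\mathbb E\,v_{t_\ell}(s_{t_\ell})$ by at most $2M\sum_z\mu_z(v_{t_z}-\alpha_{f_z})$. ∎

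We can now state the main results. Let $\gamma\in(0,1)$, and put
$$\beta=\big(\tfrac{1+\gamma}2\big)^{1/5},\qquad\eta_0=(1-\beta)^{3N}.$$

**Theorem 1.** Let $d\ge2$ and $\kappa=\max\{1,\lfloor d/72\rfloor-1\}$. For all sufficiently large $n$,
$$c\,n^{-1/\kappa}(\log n)^{-4}\le\Delta_d(n)\le C\,n^{-1/(d-1)}(\log n)^{17}.$$
The upper bound holds for every $\eta>0$, and the lower bound holds for $\eta\le\eta_0$.

**Theorem 2.** For all sufficiently large $n$,
$$\frac{c}{\log n\,\sqrt{\log\log n}}\le\Delta^{\rm tv}_d(n)\le\frac{C(\log\log n)^9}{\log n}.$$
The upper bound holds for all $d$ and $\eta>0$, and the lower bound holds for $d\ge72$ and $\eta\le\eta_0$.

**Theorem 3.** (a) There is a two-member team with eight states and rank two, satisfying Assumptions 1 and 2, such that for all $n$ and $H$,
$$V_n\ge H-n-\frac1\gamma,\qquad V_\infty\le\frac{1+\rho}2H,\qquad\rho=\sqrt{1-(1-\sqrt\gamma)^2}<1.$$
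For $n\ge2$, the shared information changes neither member's belief about the current state.

(b) For every $n$, there are two-member teams with 13 states, satisfying Assumptions 1 and 3 with $\eta=(1-\beta)^2$, whose gains have supremum at least $1/2$.

The upper bounds are proved in the Appendix. The lower bounds and Theorem 3 are proved in Section V.

**Remark 1.** Since $\kappa>d/216$, Theorem 1 gives $n^{-216/d}\le\Delta_d(n)\le n^{-1/d}$ for large $n$. For $d=2$, it gives $\Delta_2(n)=n^{-1+o(1)}$. Like the filter bound of [7], these statements are uniform over transition kernels, and the teams in the lower bounds depend on $n$.

**Remark 2.** In Theorem 3(a), any policy in which each member acts only on its belief about the state loses a constant per step. We therefore work directly with the team value and do not use the member–manager equivalence stated in [1].

## V. Examples

### A. The Cost of Agreeing on a Random Bit

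Our lower bounds rest on an inequality that does not deteriorate as the history grows. Let $I(x)=x\sqrt{\log(e/x)}$. On $[0,1]$, this function is increasing, concave and at most $\sqrt x$.

**Lemma 8.** Let $X=(X_j)_j$ be a finite family of independent variables, each value of each $X_j$ having probability at least $\pi_0$. Suppose that the values of $X_j$ are the vertices of a weakly connected directed graph with out-degrees at most two. Let $Q_j$ be a channel with $Q_j(\cdot\mid x')\le\Lambda Q_j(\cdot\mid x)$ for every edge $x\to x'$, where $\Lambda\ge1$. Let $Y^1,Y^2$ be conditionally independent outputs of the product channel on input $X$. Then any $\pm1$-valued $F(Y^1)$ and $G(Y^2)$ satisfy
$$\operatorname{Var}F\le\frac{10\Lambda}{\pi_0}\,I\big(\Pr(F\ne G)\big).$$

The proof is in the Appendix. We apply the lemma to the following object.

A *register* with parameter $L\ge2$ is a Markov chain on the cycle $\mathbb Z_{12}$ with a uniform initial value. Odd values are absorbing. An even value moves to each neighbor with probability $1/(2L)$ and otherwise stays.

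A *report* of an odd value $x$ equals $x$. A report of an even value $x$ equals $x$ with probability $\beta$, and each of $x\pm1$ with probability $(1-\beta)/2$. At each step, a member receives a report with probability $\beta$ and a blank otherwise.

Say that $y$ *fits* $x$ if their distance is at most $1$ for even $x$, or at most $2$ for odd $x$. Every past or present report of a register fits its current value. Any two reports of one register are within distance $2$.

Consider the possible paths of a register over at most $L$ steps. Each has probability at least $1/(24eL)$. Draw an edge between two possible paths when the second is obtained by changing the last even entry of the first to an odd neighbor. Out-degrees are at most two. The constant path at an even $x$ leads to the constant paths at $x\pm1$, so the graph is weakly connected. Lemma 8 therefore applies, with $\Lambda=2/(1-\beta)$.

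Finally, a sensor that names the state correctly with probability at least $(1+\gamma)/2$ under every state is $\gamma$-observable. To see this, test $O^i(b-b')$ against the sign of $b-b'$ at the named state.

### B. Lower Bounds in Theorems 1 and 2

We use two members. Any further members get the same sensor and a single action. We take $H=3n$ and bound the gain at each step $h>2n$, which suffices because the gain at every other step is nonnegative.

*The team.* Let $k=\lfloor d/72\rfloor\ge2$, and set
$$p=(n\log^2n)^{-1/(k-1)},\qquad L=2k\lceil p^{-1}\log(2H)\rceil.$$
A *lifted state* $(\phi,x,x')$ consists of a clock $\phi\in\{0,\dots,k-1\}$, an *old* register $x$ and a *new* register $x'$. The clock starts at $0$ and advances modulo $k$ with probability $p$ at each step. The registers evolve independently. When the clock returns to $0$, the old register is discarded, the new one becomes old after its usual transition, and a fresh register becomes new.

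The actual state is the lifted state modulo adding $6$ to both registers. The dynamics commute with this shift, so they define a chain with $72k\le d$ states.

A member's *lifted observation* consists of the clock, replaced by a blank with probability $1-\beta$, and a report or blank for each register. The member sees this only modulo adding $6$ to all of its reports. It sees the exact state with probability at least $\beta^5$ and three blanks with probability $(1-\beta)^3$. Hence Assumptions 1–3 hold.

An action is a lifted state $a=(\phi,x,x')$. Given a clock value $\phi'$, define
$$g(a,\phi')=\begin{cases}x,&\phi'\ge\phi,\\x',&\phi'<\phi.\end{cases}$$
The reward is $1$ if, for one of the two lifts of $s_h$, both $g(a^1,\phi_h)$ and $g(a^2,\phi_h)$ fit its old register. Otherwise it is $0$. Either lift is acceptable, but the members must choose the same one, as in the odd cycle game [17].

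*With sharing.* Call an observation *complete* if it has no blank. Both members start from the same lift of member 1's first complete observation. This observation has been shared by step $h>2n$, except with probability $(1-\beta^3)^n$.

Each member then processes its own later complete observations in order. If it holds the lift $a$ and the next observation has clock $\phi'$, it selects the lift of that observation whose old register is within $2$ of $g(a,\phi')$. At most one lift qualifies, and the choice is arbitrary if none does. At step $h$, it plays the lift that it holds.

Suppose that $a$ is a true lifted complete observation and that the clock then advances fewer than $k$ times, reaching $\phi'$. Then $g(a,\phi')$ is a report of the register that is now old. So if the clock advances fewer than $k$ times in each gap, including the gap ending at $h$, all selected lifts differ from the true ones by one common shift in $\{0,6\}$. The reward is then $1$.

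A union bound over the member and over the start and length $l$ of a gap bounds the probability of losing by
$$(1-\beta^3)^n+2H\sum_{l\ge k}\binom lkp^k(1-\beta^3)^{l-1}\le Cnp^k=\frac{Cp}{\log^2n}.\tag{4}$$

*Without sharing.* With probability at least $1/2$, no clock value is held for more than $L/(2k)$ steps, so every register lives for at most $L$ steps. Condition on such a clock path and on which clock readings are blank. The register paths up to step $h$ are then independent.

For the analysis, draw for each member one additional report $y^i$ of the current old register. Lemma 8 still applies, with $\Lambda=4/(1-\beta)^2$. Given any policy, let
$$F^i=\begin{cases}+1,&g(a^i,\phi_h)-y^i\in\{-2,\dots,3\}\pmod{12},\\-1,&\text{otherwise}.\end{cases}$$
This is a function of member $i$'s lifted reports. Adding $6$ to all registers and reports preserves their law and leaves $a^i$ unchanged, but it flips $F^i$. Hence $\operatorname{Var}F^1=1$.

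If the reward is $1$, there is $\zeta\in\{0,6\}$ such that $g(a^i,\phi_h)-\zeta$ fits the true old register for both $i$. Whether that register is even or odd, $g(a^i,\phi_h)-\zeta$ is then within $2$ of $y^i$, so $F^1=F^2$. By Lemma 8, the team loses with probability at least
$$\frac{c}{L\sqrt{\log L}}\ge\frac{cp}{(\log n)^{3/2}}.\tag{5}$$
Comparing (4) and (5) proves the lower bound of Theorem 1 for $d\ge144$.

*Time-varying kernels.* Remove the clock, which leaves 72 states, and exchange the registers deterministically every $L/2=\lceil3\beta^{-2}\log n\rceil$ steps. An action is now an element of $\mathbb Z_{12}$, which takes the place of $g(a^i,\phi_h)$.

Except with probability $O(n^{-2})$, each member has a complete observation in every full period between exchanges. Consecutive observations used by the policy above then lie in the same or adjacent periods, so they have a register in common. The policy therefore wins, and the first bound in (5) is unchanged. This proves the lower bound of Theorem 2.

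*Small rank.* For $2\le d<144$, take states and actions in $\{0,1\}$, with a uniform initial state. State $0$ moves to the absorbing state $1$ with probability $1/(12n)$. A sensor is blank with probability $1-\beta$. Otherwise it reads $1$ correctly, and it reads $0$ correctly with probability $\beta$ and as $1$ otherwise.

Apply Lemma 8 to the path as a single variable, with edges changing the last $0$ to $1$, and let $F=(-1)^{a^1}$. It gives a number $\theta\in[c/(n\sqrt{\log n}),1/2]$ such that $\operatorname{Var}F\ge1/8$ implies $\Pr(a^1\ne a^2)\ge\theta$. Let
$$r=\tfrac12\mathbf 1\{a^1=a^2\}+\theta\,\mathbf 1\{a^1=s_h\}.$$

Without sharing, a policy with $\operatorname{Var}F\ge1/8$ earns at most $1/2+\theta/2$. For any other policy, $a^1$ is constant outside an event of probability $1/16$. Since each state has probability at most $5/8$, such a policy earns at most $1/2+11\theta/16$.

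With sharing, both members play $0$ exactly when the shared record contains a $0$ read by member 1. The state changes during the episode with probability at most $1/8$, so this earns at least $1/2+13\theta/16$ for large $n$. The gain is at least $\theta/8$, which completes the lower bound of Theorem 1. ∎

### C. Proof of Theorem 3

*Part (a).* Let $x_t,y_t$, $t\ge0$, be independent uniform signs, and put $w_t=x_ty_t$. The state is $s_t=(w_{t-1},w_t,x_{t-1}x_t)$, which also determines $y_{t-1}y_t$. The law of $s_{t+1}$ given the past depends only on $w_t$, so the rank is two.

Member 1 always sees $x_{t-1}x_t$, and member 2 always sees $y_{t-1}y_t$. Each also sees each of $w_{t-1},w_t$ independently with probability $\sqrt\gamma$. Each sensor thus reveals the state with probability $\gamma$ and is $\gamma$-observable. Actions are signs, and the reward is $\mathbf 1\{a^1a^2=w_t\}$.

Once some $w_\tau$ has been shared, the actions $a^1=w_\tau x_\tau x_h$ and $a^2=y_\tau y_h$ are available and always win. This gives the bound on $V_n$.

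Without sharing, the team wins exactly when $F=a^1x_h$ equals $G=a^2y_h$. Both are centered, since flipping all $x_t$ and $y_t$ changes no observation. Let $Y^1_t$ consist of $x_t$ and member 1's readings of $w_t$, and define $Y^2_t$ similarly with $y_t$. Then $F$ and $G$ are functions of $(Y^1_t)_t$ and $(Y^2_t)_t$, and the pairs $(Y^1_t,Y^2_t)$ are independent.

A member sees $w_t$ at least once with probability $b\le\rho^2$. The conditional expectations of $x_t,y_t,w_t$ given $Y^1_t$ are orthogonal, with norms $1,\sqrt b,\sqrt b$. Given $Y^2_t$, they are orthogonal with norms $\sqrt b,1,\sqrt b$. Since $Y^1_t$ and $Y^2_t$ are independent given $(x_t,y_t)$, their maximal correlation is $\sqrt b$. Lemma 1 gives $\mathbb E[FG]\le\rho$, which is the bound on $V_\infty$.

Finally, the pairs $(w_t,x_{t-1}x_t)$ are independent, and each reading of member 1 concerns a single pair. The state $s_h$ depends on pairs $h-1$ and $h$, while for $n\ge2$ the common information depends on earlier pairs. So member 1's belief is unaffected by sharing, and member 2 is symmetric. ∎

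**Remark 3.** The example extends to rewards that depend only on observations, as in [1]. Add a waiting action and two perfectly observed absorbing states, paying $1$ and $0$ per step. When some member first does not wait, the team moves to the paying state if both act and $a^1a^2=w_t$, and to the other state otherwise. The rank is four, and $V_n\ge H-n-1-1/\gamma$. To bound $V_\infty$, run each policy on the unstopped observations and define $F$ and $G$ at the members' own stopping times, forcing a stop at $H$. The same argument gives $V_\infty\le(1+\rho)H/2$.

*Part (b).* Fix $\delta\in(0,1/3)$. Choose $b$ so that $b$ readings of a constant register identify it by plurality with probability at least $1-\delta$. Let $p=\delta/(n+b)$ and $L=\lceil1/(p\delta)\rceil$.

The state is one register $x_h$ with parameter $L$, restarted with probability $p$ at each step and observed as in Section V-A. Actions are signs. If $a^1\ne a^2$, the team enters an absorbing failure state, which pays nothing and which each sensor names with probability $\beta$, giving a blank otherwise. Before failure, the reward is $\mathbf 1\{a^1=\chi(x_h)\}$, where $\chi=1$ on $\{0,\dots,5\}$ and $\chi=-1$ elsewhere.

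With sharing, both members apply $\chi$ to the plurality of member 1's last $b$ shared readings, using a common default. They never fail, and $V_n\ge(1-3\delta)(H-n-b)$.

Without sharing, run the policies on the observations that would occur without failure. Let $F_h,G_h$ be their outputs, and let $T$ be the first step at which these differ. Except with probability $(1-p)^L\le\delta$, the last restart $\tau\le h$ satisfies $\tau>h-L$, where step 1 counts as a restart.

Condition on such a $\tau$ and on a history before $\tau$ with $T\ge\tau$. The sign $\chi(x_h)$ is uniform, so Lemma 8 and $I(x)\le\sqrt x$ give
$$\Pr(F_h=\chi(x_h))\le\tfrac12+\tfrac12\operatorname{Var}F_h\le\tfrac12+\delta+C'\Pr(F_h\ne G_h),$$
where $C'$ does not depend on $h$ or $H$. On this event, $F_h\ne G_h$ implies $h-L<T\le h$. Removing the conditioning and summing over $h$ yields $V_\infty\le(1/2+2\delta)H+C'L$. Now let $H\to\infty$ and then $\delta\to0$. ∎

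## VI. Concluding Remarks

We have shown that in an observable team, shared information can remain useful long after it has stopped helping any member estimate the state. It lets the members agree on a convention, which each can then carry forward from its own observations. With noisy sensors and an uncontrolled state, the rank determines how long such a convention can matter.

For $d\ge3$, we have determined the exponent in Theorem 1 only up to an absolute factor. The constants in our upper bounds also grow very quickly with $d$. Finding the exact exponent and better constants remains open.

## VII. Appendix

### A. Proof of the Upper Bound in Theorem 1

By Lemma 4(a), there is $b=O(\log n)$ such that any $b$ consecutive steps contain a renewal with probability at least $1-1/n$. Set
$$R=\lceil\log_2n\rceil,\quad M=mb+1,\quad K=MR,\quad k=dD+1,\quad W=\Big\lfloor\frac{n-1}{2R}\Big\rfloor.$$
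Let $J\ge b$ be a multiple of $D$ with $2JK+b+k\le W$, to be fixed below. Take $0\le\tau<n-W$, and put $\tau_i=\tau+2Ji$ for $0\le i\le K$.

*Choice of the label.* A *type* is a pair $z=(j,A)$ with $0\le j<b$ and $A$ cyclic. Let $w_i(z)=\Pr(s_{\tau_i+j}\in A)$. Call $i<K$ *bad* for $z$ if
$$w_i(z)>1/n\quad\text{and}\quad w_{i'}(z)<w_i(z)/2\ \text{ for all }i<i'\le K.$$
The weight more than halves between successive bad indices, so each type has at most $R$ of them. There are fewer than $M$ types. Hence some $i<K$ is bad for no type, and we fix it.

Let $Z$ record the offset and cell of the first renewal in $[\tau_i,\tau_i+b)$, with one further value if there is none. Take $t_0=\tau_i+b$.

*Choice of the times $t_z$.* If $z$ is the further value or $w_i(z)\le1/n$, take $t_z=t_0+J$. Then $\Gamma_{t_z}(\mu_z)\le1/n$.

For any other $z=(j,A)$, choose $i'>i$ with $w_{i'}(z)\ge w_i(z)/2$, and take $t_z=\tau_{i'}+j+k$. By Lemma 4(b),
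$$\mu_z\le\tfrac12w_i(z)\,\mu_AP^{2J(i'-i)+dD}\le C(JK)^{d-1}\cdot\tfrac12w_{i'}(z)\,\mu_AP^{dD}.$$
The measure $\frac12w_{i'}(z)\mu_AP^{dD}$ is the one in (1) with $t=\tau_{i'}+j$. Since $k$ depends only on $d$,
$$\Gamma_{t_z}(\mu_z)\le C(JK)^{d-1}(u_{\tau_{i'}+b+k}-u_{\tau_{i'}}).$$
As $u_\tau\le u_{t_0}$, Lemma 7 gives
$$u_\tau-U\le\frac{C\log^9n}J+CM^2(JK)^{d-1}\sum_{i'=0}^K(u_{\tau_{i'}+b+k}-u_{\tau_{i'}}).\tag{6}$$

*Averaging and iteration.* Let $T\in\{0,2W,\dots,2W(R-1)\}$, and average (6) over $\tau\in[T,T+W)$. For each $i'$, every increment $u_{t+1}-u_t$ is counted at most $b+k$ times, and all times involved lie in $[T,T+2W]$. Since $M^2(K+1)(b+k)/W\le C\log^6n/n$, there is a constant $C_1$ with
$$u_T-U\le\frac{C\log^9n}J+C_1\frac{(JK)^{d-1}\log^6n}{n}\,(u_{T+2W}-u_T).$$

Let $J$ be the largest multiple of $D$ for which the last coefficient is at most $1$. For large $n$, this $J$ meets the earlier requirements, and $J\ge cn^{1/(d-1)}/\log^8n$. Writing $e_n=Cn^{-1/(d-1)}\log^{17}n$ and rearranging, we obtain
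$$u_T-U\le\tfrac12e_n+\tfrac12(u_{T+2W}-U).$$
Iterating $R$ times gives $u_0-U\le e_n+1/n$. This holds at every step $h>n$, which proves the bound. ∎

### B. Proof of the Upper Bound in Theorem 2

Let $J=\lfloor\log n/(4\log(2/\eta))\rfloor$, $b=\lceil2\log_2J\rceil$ and $k=b+J$. For large $n$, we have $k\le2J$ and $\eta^{-k}\le\sqrt n$. Since $u_t$ is nondecreasing and lies in $[0,1]$, there is $\tau\ge0$ with $\tau+k<n$ and $u_{\tau+k}-u_\tau\le8J/n$.

Let $Z$ record the first $t\in[\tau,\tau+b)$ with $\xi_t=1$ together with the cell of $s_t$, with one further value if there is no such $t$. Take $M=mb+1$, $t_0=\tau+b$ and $t_z=\tau+k$ for all $z$.

The further value has probability at most $J^{-2}$. For every other $z$, the measure $\mu_z$ is dominated by a measure of the form in (1), so $\Gamma_{t_z}(\mu_z)\le8J/\sqrt n$. Lemma 7 now gives
$$u_0-U\le CM^8\frac{\log(MJ)}J+2M\Big(\frac{8MJ}{\sqrt n}+\frac1{J^2}\Big)\le\frac{C\log^9J}J.\qquad∎$$

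### C. Proof of Lemma 8

The proof combines an inequality of level-one type [18] with a discrete analogue of the tensorization of isoperimetric constants [19]. For the latter, we adapt the interpolation argument of [20].

Let $\varepsilon=\Pr(F\ne G)$ and $\Phi(x)=\mathbb E[F\mid X=x]$. Let $\delta(x)=(1-|\Phi(x)|)/2$ be the conditional probability of the less likely value of $F$. Conditional independence gives $\mathbb E\,\delta(X)\le\varepsilon$. Define
$$\nabla_j\Phi(x)=\sum_{x_j\to x'}|\Phi(x_{-j},x')-\Phi(x)|.$$

*Step 1: An upper bound on the gradient.* Fix $x$ and a nonnegative unit vector $(a_j)$. With suitable signs, $\sum_ja_j\nabla_j\Phi(x)=\mathbb E[FS\mid X=x]$, where
$$S=\sum_ja_j\sum_{x_j\to x'}\pm\Big(\frac{Q_j(Y^1_j\mid x')}{Q_j(Y^1_j\mid x_j)}-1\Big).$$
Given $X=x$, the summands indexed by $j$ are independent, centered and bounded by $2\Lambda a_j$. Hence $\mathbb Ee^{\lambda S}\le e^{2\Lambda^2\lambda^2}$ for all real $\lambda$. By Jensen's inequality, any event $E$ of probability $\delta$ satisfies
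$$|\mathbb E[S\mathbf 1_E]|\le2\Lambda\delta\sqrt{2\log(1/\delta)}.$$
Take $E$ to be the event that $F$ has its less likely value, so that $|\mathbb E[FS]|=2|\mathbb E[S\mathbf 1_E]|$. We obtain $\|\nabla\Phi(x)\|_2\le6\Lambda I(\delta(x))$, and concavity gives
$$\mathbb E\|\nabla\Phi(X)\|_2\le6\Lambda I(\varepsilon).\tag{7}$$

*Step 2: A lower bound on the gradient.* Let $g=\operatorname{sign}(\Phi-\mathbb E\Phi)$. Obtain $X^\rho$ from $X$ by independently keeping each coordinate with probability $\rho$ and resampling it otherwise. The function $\psi(\rho)=\mathbb E[\Phi(X)g(X^\rho)]$ satisfies $\psi(1)-\psi(0)=\mathbb E|\Phi-\mathbb E\Phi|$ and
$$\psi'(\rho)=\sum_j\mathbb E\operatorname{Cov}_j\big(\Phi(X_{-j},\cdot),\,g(X^\rho_{-j},\cdot)\big),$$
where $\operatorname{Cov}_j$ is the covariance under the law of $X_j$.

Choose a spanning tree of the $j$th graph. For a tree edge $e=(x\to x')$, let $h_e$ be the centered indicator of the component containing $x'$ after $e$ is deleted. Put $\partial_e\Phi=\Phi(X_{-j},x')-\Phi(X_{-j},x)$. Up to an additive constant, $\Phi(X_{-j},\cdot)=\sum_e(\partial_e\Phi)h_e$. Therefore $\psi'(\rho)=\sum_{j,e}\mathbb E[(\partial_e\Phi)c_{j,e}]$, where
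$$c_{j,e}=\frac{\mathbb E\big[g(X^\rho)\,h_e(X^\rho_j)\,\mathbf 1\{j\text{ resampled}\}\mid X\big]}{1-\rho}.$$
Neither $\partial_e\Phi$ nor $c_{j,e}$ depends on $X_j$, and $X_j$ equals the tail of $e$ with probability at least $\pi_0$. Hence
$$\psi'(\rho)\le\pi_0^{-1}\,\mathbb E\sum_j\nabla_j\Phi(X)\max_e|c_{j,e}|.$$

Given $X$ and one edge $e_j$ for each $j$, the variables $h_{e_j}(X_j^\rho)\mathbf 1\{j\text{ resampled}\}$ are independent and centered, with variances at most $(1-\rho)/4$. Bessel's inequality gives $\sum_j\max_ec_{j,e}^2\le1/(4(1-\rho))$. Applying the Cauchy–Schwarz inequality and integrating over $\rho\in(0,1)$, we obtain
$$\mathbb E|\Phi-\mathbb E\Phi|\le\pi_0^{-1}\,\mathbb E\|\nabla\Phi(X)\|_2.\tag{8}$$

*Step 3: Conclusion.* Since $F$ is a sign, $\operatorname{Var}F=\mathbb E|F-\mathbb EF|$ and $\mathbb E|F-\Phi(X)|=\mathbb E[1-\Phi^2]\le4\varepsilon$. By (7) and (8),
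$$\operatorname{Var}F\le4\varepsilon+6\Lambda I(\varepsilon)/\pi_0\le10\Lambda I(\varepsilon)/\pi_0.\qquad∎$$
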